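# Sharpness of the two-step superlinear rate of improved secant methods for equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu's improved secant methods add a second-order correction to six algorithms of Fontecilla and have a two-step Q-superlinear rate. This paper determines for which of them the iterates can be guaranteed a one-step rate when the matrices come from the BFGS or DFP update. For Algorithms 1 and 3 the guarantee fails even on generic problems. Let there be $n$ variables, $m$ constraints and $q\geqslant1$ corrections per iteration, with $\min\{m,n-m\}$ odd or $q$ even. At every regular minimizer whose derivatives avoid a proper algebraic set, and for an open set of initial matrices, there are arbitrarily close starting points from which every second error ratio tends to an explicit positive limit. For the other $n,m,q$ this is proved on a nonempty open set of problems. For Algorithm 3 with one correction, we also construct polynomial problems on which the error increases at every second iteration from an open set of initial data. An example rules out Algorithm 6. Algorithms 2, 4 and 5 do have the one-step rate, provided that the errors are summable and the matrices and their inverses are bounded.

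*MSC:* 90C30; 65K05

*Keywords:* Secant methods; Second-order correction; Two-step superlinear convergence; Nonmonotone search; Constrained optimization

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ and $1\leqslant m<n$. Write $g=\nabla f$ and $l(x,\lambda)=f(x)+\lambda^Tc(x)$, and let $A(x)$ be the $n\times m$ matrix of constraint gradients. Norms are Euclidean. For a positive definite matrix $B$, put

$$A^\dagger=A(A^TA)^{-1},\qquad A_B^\dagger=B^{-1}A(A^TB^{-1}A)^{-1},$$

$$P=I-A^\dagger A^T,\qquad P_B=I-A_B^\dagger A^T,$$

$$\lambda^P=-(A^\dagger)^Tg,\qquad \lambda^S=-(A_B^\dagger)^Tg,\qquad \lambda^N=\lambda^S+(A^TB^{-1}A)^{-1}c.$$

An algorithm of the family selects a multiplier $\lambda_k$, a projector $P_k$ and a pseudo-inverse $A_k^\dagger$ from Table 1, evaluates them at $(x_k,B_k)$, and computes

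$$h_k=-P_kB_k^{-1}\nabla_xl(x_k,\lambda_k),\qquad v_k=-A_k^\dagger c(x_k),\qquad s_k=h_k+v_k,\tag{1.2}$$

$$x_k^0=x_k+s_k,\qquad x_k^{i+1}=x_k^i-A_k^\dagger c(x_k^i),\qquad x_{k+1}=x_k^q,\tag{1.3}$$

$$y_k=\nabla_xl(x_k+h_k,\lambda_k)-\nabla_xl(x_k,\lambda_k).\tag{1.4}$$

The next matrix is given by the BFGS or the DFP formula,

$$B^+=B-\frac{Bhh^TB}{h^TBh}+\frac{yy^T}{y^Th},\qquad 
B^+=\Big(I-\frac{yh^T}{y^Th}\Big)B\Big(I-\frac{hy^T}{y^Th}\Big)+\frac{yy^T}{y^Th},\tag{1.5}$$

with $B^+=B$ if $h=0$. All our results hold for either formula. The case $q=0$ is due to Fontecilla [7]. Zhu [10] takes $q=1$ and globalizes the iteration by a nonmonotone search along curvilinear paths. We allow any fixed number $q$ of corrections.

**Table 1.** The algorithms and the one-step rate of $\{x_k\}$

| Algorithm | $\lambda_k$ | $P_k$ | $A_k^\dagger$ | One-step rate |
|---|---|---|---|---|
| Alg 1 | $\lambda^S$ | $I$ | $A^\dagger$ | can fail (Theorem 4.2) |
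| Alg 2 | $\lambda^S$ | $I$ | $A_B^\dagger$ | holds under (6.1) |
| Alg 3 | $\lambda^P$ | $P_B$ | $A^\dagger$ | can fail (Theorems 4.2, 5.2) |
| Alg 4 | $\lambda^P$ | $P_B$ | $A_B^\dagger$ | holds under (6.1) |
| Alg 5 | $\lambda^N$ | $P$ | $A^\dagger$ | holds under (6.1) |
| Alg 6 | $\lambda^N$ | $P$ | $A_B^\dagger$ | can fail (Theorem 6.2) |

Let $x_*$ be a solution, let $W$ be the Hessian of the Lagrangian there, and put $e_k=\|x_k-x_*\|$. Under regularity assumptions and the condition

$$\|P_k(B_k-W)h_k\|=o(\|h_k\|),\tag{1.6}$$

Theorem 5.3 of [10] states that $e_{k+1}/e_{k-1}\to0$, and that the auxiliary points $x_k+s_k$ converge one-step Q-superlinearly. We ask whether $e_{k+1}/e_k\to0$ as well.

The closest earlier results are the examples of Byrd [3] and Yuan [9], which show that reduced Hessian methods can be only two-step superlinear. They use specially chosen problems and starting points, and matrices that are exact on the tangent space. Byrd [3] also treats the Coleman–Conn method, and in [4] he proves a one-step rate for its intermediate points. Recently Wu, Wang and Hu [8] constructed a trajectory of stabilized successive quadratic programming (SQP), on one polynomial problem, whose primal error increases infinitely often. They find it as an invariant curve of two consecutive iterations. We follow these papers in examining the iterations in pairs.

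Such examples leave room for a one-step theorem. It might hold for matrices actually produced by (1.5), or after enough corrections, or outside a small set of problems, or outside a null set of starting points. We show that the first three restrictions together do not suffice for Alg 1 and Alg 3. If $\min\{m,n-m\}$ is odd or $q$ is even, failure occurs on almost every problem (Corollary 4.3). We then show that the last restriction does not suffice for Zhu's Alg 3 (Theorem 5.2). To our knowledge, neither kind of result was known for secant updates.

The main difficulty is that the matrices cannot be prescribed. The starting point alone must force the secant step to remove almost all of the tangential error, infinitely often. We achieve this by aligning consecutive tangential steps and choosing their lengths so that the leading error of the secant curvature cancels.

Section 2 collects estimates for one iteration. Section 3 introduces a condition on the problem and studies its genericity. Section 4 proves the main theorem, Section 5 gives the example with an open set of initial data, and Section 6 treats the other four algorithms.

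## 2. Properties of the secant iteration

### 2.1. Notation

**Assumption H1.** The functions $f,c$ are $C^4$ near $x_*$. We have $c(x_*)=0$, $\nabla_xl(x_*,\lambda_*)=0$ and $\operatorname{rank}A(x_*)=m$. The matrix $W=\nabla^2_{xx}l(x_*,\lambda_*)$ is positive definite on the null space of $A(x_*)^T$.

We call such an $x_*$ a *regular minimizer* and assume H1 throughout. Put $t=n-m$. The iteration is invariant under rigid motions of $x$ and nonsingular linear recombinations of the constraints. We may therefore take

$$x_*=0,\qquad A(0)=\begin{pmatrix}0\\ I_m\end{pmatrix}.$$

For $p\in\mathbb R^n$, let $[p]_1$ denote its first $t$ components and $[p]_2$ its last $m$. Matrices are partitioned accordingly. For $u\in\mathbb R^t$ write $\bar u=(u,0)\in\mathbb R^n$. The quantities $u=[x]_1$ and $c=c(x)$ form a coordinate system near $0$. Define

$$G=W_{11},\qquad K=G^{-1}W_{12},\qquad C=D^2c(0),\qquad T=D_x^3l(0,\lambda_*).$$

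Define an $m\times m$ matrix $S(p)$ and a homogeneous map $Y$ of degree $q+2$ by

$$S(p)\eta=C[p,(0,\eta)],\qquad Y(p)=\tfrac12(-S(p))^qC[p,p].$$

Let $Z(x)$ be the $n\times t$ matrix with upper block $I_t$ and $A(x)^TZ(x)=0$. Then

$$Z(x)u=(u,-C[x,\bar u])+O(\|x\|^2\|u\|).\tag{2.1}$$

Finally, fix $\kappa_0\geqslant0$ such that $\widehat W=W+\operatorname{diag}(0,\kappa_0I_m)$ is positive definite.

### 2.2. One iteration

**Lemma 2.1.** *Let $B$ range over a compact set of positive definite matrices, and let $e=\|x\|$ be small. In all six algorithms, $A^Th=0$, $A^Ts=-c$, and $h$, $s$, $\lambda-\lambda_*$ are $O(e)$. If $h\neq0$, then $B^+$ is positive definite and*

$$B^+h=\overline Wh,\qquad \overline W=\int_0^1\nabla^2_{xx}l(x+\tau h,\lambda)\,d\tau=W+O(e),\tag{2.2}$$

$$\|B^+-B\|=O\big(\|(B-W)h\|/\|h\|+e\big).\tag{2.3}$$

*Put $\iota=1$ for Alg 1 and $\iota=0$ for Alg 3. For these two algorithms, with $R=Z^TBZ$,*

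$$h=-ZR^{-1}Z^Tg,\qquad Z^Tg=G(u+Kc)+O(e^2),\tag{2.4}$$

$$\lambda-\lambda_*=-[Wx+\iota Bh]_2+O(e^2),\tag{2.5}$$

$$u^+=u+[h]_1+O(e\|c\|+e^3),\qquad c(x^+)=Y(s)+O(e^{q+3}).\tag{2.6}$$

**Proof.** The first assertions and (2.2) follow from the definitions and $g=-A\lambda_*+Wx+O(e^2)$. Since $[h]_2=O(e\|h\|)$ and $G$ is positive definite, $y^Th$ is at least a positive constant times $\|h\|^2$. Hence (1.5) preserves positive definiteness. Both formulas return $B$ when $y=Bh$. After scaling to $\|h\|=1$, both are uniformly Lipschitz in their argument $y$ on the segment from $Bh$ to $\overline Wh$. This gives (2.3).

In Alg 1 and Alg 3 we have $Bh=-g-A\lambda^S$. Multiplying by $Z^T$ gives (2.4). Multiplying by $(A^\dagger)^T$ gives $\lambda^S=\lambda^P-(A^\dagger)^TBh$, and hence (2.5).

Taylor's formula gives $c(x^0)=\frac12C[s,s]+O(e^3)$. The correction $d^i=x^{i+1}-x^i$ equals $-(0,c(x^i))+O(e\|c(x^i)\|)$. Inductively,

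$$c(x^{i+1})=\int_0^1\big(A(x^i+\tau d^i)-A(x)\big)^Td^i\,d\tau=-S(s)c(x^i)+O(e^2\|c(x^i)\|).$$

This proves the second part of (2.6). The first part holds because the upper block of $A^\dagger$ is $O(e)$. □

If $t=1$, every nonzero $h_k$ makes an angle $O(e_k)$ with the first axis. For consecutive nonzero steps, (2.2) and (2.3) then give

$$\|B_{k+1}-B_k\|=O(e_{k-1}+e_k),\qquad \|(B_k-W)h_k\|=O(e_{k-1}+e_k)\|h_k\|.\tag{2.7}$$

### 2.3. The nonmonotone curvilinear search

The globalized method of [10, Section 3] uses the merit function $\vartheta=f+\sum_i\rho_i|c_i|$. A weight $\rho_i$ is changed only if it fails to exceed the modulus of a multiplier estimate by a margin $\kappa>0$. When $B_k$ is positive definite, the first trial point is (1.3) with $q=1$. For constant weights it is accepted if

$$\vartheta(x_{k+1})\leqslant\max_{0\leqslant i\leqslant\min\{k,M\}}\vartheta(x_{k-i})+\beta D\vartheta(x_k;\dot s_k).\tag{2.8}$$

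Here $0<\beta<\frac12$, and $\dot s_k$ is the initial tangent of the path. For Alg 3 and either path of [10], $\dot s_k=v_k+\dot h_k$ with $A(x_k)^T\dot h_k=0$. If $B_k$ and $B_k^{-1}$ are bounded, then $\dot h_k=O(e_k)$, because the Bunch–Parlett factors have bounded inverses [10, (2.3)].

**Lemma 2.2.** *Let $M\geqslant1$, and let the initial weights satisfy $\rho_i>|\lambda_{*,i}|+\kappa$. Consider runs of Alg 3 with $q=1$, with the $B_k$ in a fixed compact set of positive definite matrices, and with $\|c(x_{2j})\|\geqslant\kappa_1e_{2j}$ for a fixed $\kappa_1>0$. If $\sup_ke_k$ is small enough, the weights never change and (2.8) holds for every $k$.*

**Proof.** The multiplier estimates are $\lambda_*+O(e_k)$, so the weights are constant. Put $V=\sum_i\rho_i|c_i|-\lambda_*^Tc\geqslant\kappa\|c\|$. Then

$$\vartheta(x_k)-f(x_*)=V(x_k)+O(e_k^2),\qquad D\vartheta(x_k;\dot s_k)=-V(x_k)+O(e_k^2).$$

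Let $k\in\{2j,2j+1\}$ and subtract $f(x_*)$ from both sides of (2.8). The left side is $O(e_{2j}^2)$ by (2.6). The maximum includes $x_{2j}$, so the right side is at least $(1-\beta)\kappa\kappa_1e_{2j}-O(e_{2j}^2)$. □

## 3. A generic condition

In this section and the next, $q\geqslant1$ and the algorithm is Alg 1 or Alg 3. For a unit vector $\eta\in\mathbb R^m$, put

$$z=K\eta,\qquad \chi_1=(W_{21}z)^TC[\bar z,\bar z],\qquad \chi_2=(W_{22}\eta)^TC[\bar z,\bar z],$$

$$\begin{aligned}a&=\tfrac12T[\bar z,\bar z,\bar z]-(1-\iota)\chi_1,\\ b&=\tfrac12T[\bar z,\bar z,\bar z]-T[\bar z,\bar z,(0,\eta)]-\tfrac32\chi_1+\chi_2.\end{aligned}\tag{3.1}$$

**Assumption H2.** There are a unit vector $\eta$ and a number $\gamma\ne0$ such that $Y(\bar z)=\gamma\eta$ and $ab\neq0$.

For $m=1$, this just says that the four numbers $C[\bar z,\bar z]$, $S(\bar z)$, $a$, $b$ are nonzero. In general H2 depends only on the data $(A(x_*),W,C,T)$. These can be prescribed independently, and under H1 they range over an open subset $\mathscr D$ of a Euclidean space.

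**Lemma 3.1.** *If $\min\{m,t\}$ is odd or $q$ is even, the data in $\mathscr D$ that violate H2 lie in the zero set of a nonzero polynomial. For all $m,t,q\geqslant1$, H2 holds on a nonempty open subset of $\mathscr D$.*

**Proof.** By the Tarski–Seidenberg theorem, the data violating H2 form a semialgebraic set. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial [1, Chapter 2]. For the first assertion it thus suffices to show that H2 holds densely.

Fix $A(x_*)$ and perturb $W$ so that $K$ has rank $\ell=\min\{m,t\}$. On $U=\operatorname{range}K$ consider the map

$$\Phi:U\to U,\qquad \Phi(z)=KY(\bar z).$$

The resultant of its $\ell$ components is a polynomial in $C$. It vanishes exactly when they have a common nonzero complex root [5, Chapter 3]. To see that this polynomial is nonzero, use singular vectors of $K$ as coordinates, write $x=(u,\nu)$, and take

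$$c_i=\nu_i+\tfrac12u_i^2+u_i\nu_i\quad(i\leqslant\ell),\qquad c_i=\nu_i\quad(i>\ell).\tag{3.2}$$

Then $\Phi_i$ is a nonzero multiple of $z_i^{q+2}$, so there is no such root. Consequently an arbitrarily small perturbation of any $C$ makes $\Phi$ nonzero on the unit sphere of $U$.

Suppose that $\Phi(z)$ is never parallel to $z$. Its tangential part is then a nowhere vanishing vector field on the sphere, so $\ell$ is even. Moreover $\Phi/\|\Phi\|$ is homotopic to the identity and has degree one. An even map of a sphere has even degree, so $q$ is odd. This is the excluded case.

Hence $\Phi(z)=\gamma z$ for some $z\ne0$ and $\gamma\neq0$. The vector $\eta=Y(\bar z)/\gamma$ satisfies $K\eta=z$ and $Y(\bar z)=\gamma\eta$. By homogeneity we can rescale it to unit length, with a new nonzero $\gamma$. These relations do not involve $T$, whereas $a$ and $b$ are nonconstant affine functions of $T$. A small perturbation of $T$ gives $ab\ne0$.

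For the second assertion, use (3.2) with $\ell$ replaced by $1$, and let the only nonzero entry of $K$ be $K_{11}=1$. The map induced on directions by $\zeta\mapsto Y(\overline{K\zeta})$ fixes the first axis and is constant near it. This fixed direction persists under perturbation of the data, by the implicit function theorem. Choosing $T$ with $ab\neq0$ completes the proof. □

## 4. Local convergence rates on generic problems

Assume H2 and put $\sigma_*=b/a\neq0$. Let $\Pi$ be the orthogonal projector of $\mathbb R^t$ onto $z^\perp$, and set

$$B_\varepsilon=\widehat W+\operatorname{diag}(\varepsilon\Pi,0).$$

Then $B_\varepsilon\bar z=W\bar z$. Let $H$ be the derivative of $\zeta\mapsto Y(\overline{K\zeta})$ at $\eta$, and let $J$ be the restriction of $\gamma^{-1}(I-\eta\eta^T)H$ to $\eta^\perp$.

We first study two iterations from a parametrized point. For $0<\delta\leqslant1$, let a number $r$ and a symmetric matrix $B_0$ satisfy

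$$0<|r|\leqslant\varepsilon^8\delta^2,\qquad \|B_0-B_\varepsilon\|\leqslant\varepsilon/2,\qquad \|(B_0-W)\bar z\|\leqslant\varepsilon^{3/2}\delta.\tag{4.1}$$

Choose parameters $(\sigma,\xi,\omega)\in\mathbb R\times z^\perp\times\eta^\perp$ with

$$|\sigma-\sigma_*|\leqslant|\sigma_*|/2,\qquad \|\xi\|\leqslant1,\qquad \|\omega\|\leqslant\varepsilon\delta.\tag{4.2}$$

Write $E_i=(B_i)_{11}-G$. Define $\hat h\in\mathbb R^t$ and the point $x_0$ by

$$\begin{gathered}c(x_0)=r(\eta+\omega),\qquad (\sigma^{-1}I+G^{-1}E_0)\hat h=-Kc(x_0)-|r|^{7/4}\xi,\\ u_0=-Kc(x_0)-G^{-1}(B_0)_{11}\hat h.\end{gathered}\tag{4.3}$$

For small $\varepsilon$ these equations determine $x_0=O(|r|)$ continuously. Throughout this section, the constants in $O(\cdot)$ depend only on the problem, $q$, $\eta$ and $\kappa_0$.

**Lemma 4.1.** *For small $\varepsilon$, two iterations from $(x_0,B_0)$ are well defined, $h_0$ and $h_1$ are nonzero, and*

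$$x_0=r((\sigma-1)z,\eta)+O(\varepsilon\delta|r|),\qquad x_1=-r\bar z+O(\varepsilon\delta|r|),\tag{4.4}$$

$$\|B_{i+1}-B_i\|+\frac{\|(B_i-W)h_i\|}{\|h_i\|}=O(\varepsilon^{3/2}\delta)\quad(i=0,1),\qquad (B_2-W)\bar z=O(\varepsilon^2\delta),\tag{4.5}$$

$$R_1u_2=|r|^{7/4}E_1\xi+O(r^2),\tag{4.6}$$

$$u_1^TR_1u_2=r^3\big(a\sigma-b+O(\varepsilon\delta)\big).\tag{4.7}$$

*Furthermore, $c(x_2)=r^+(\eta+\omega^+)$ with $\omega^+\perp\eta$ and*

$$r^+=r^{q+2}(\gamma+O(\varepsilon\delta)),\qquad \omega^+=J\omega+O(\varepsilon^{3/2}\delta).\tag{4.8}$$

**Proof.** We have $E_0=O(\varepsilon)$, $E_0z=O(\varepsilon^{3/2}\delta)$ and $|r|^{3/4}\leqslant\varepsilon^6\delta$. Hence (4.3) gives

$$\hat h=-\sigma r\big(z+K\omega+O(\varepsilon^{3/2}\delta)\big).\tag{4.9}$$

By (2.4), (2.6) and (4.3),

$$h_0=(\hat h,0)+O(r^2),\qquad u_1=\sigma^{-1}\hat h+|r|^{7/4}\xi+O(r^2),\qquad c(x_1)=O(|r|^3).\tag{4.10}$$

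The last estimate uses $q\geqslant1$. This proves (4.4).

The first $t$ columns of $B_0-W$ are $O(\varepsilon)$, and the other columns are bounded. The two blocks of $-h_0/(\sigma r)-\bar z$ are $O(\varepsilon\delta)$ and $O(|r|)$. Together with (4.1) and (2.3), this proves (4.5) for $i=0$.

Let $\overline W$ be the matrix (2.2) of the first iteration. Put $Z_1=Z(x_1)$ and

$$p=Z_1u_1,\qquad \Delta=p-\sigma^{-1}h_0=|r|^{7/4}\bar\xi+O(r^2).$$

The secant equation $(B_1-\overline W)h_0=0$ gives $B_1p=\overline Wp+(B_1-\overline W)\Delta$. By (2.4) and (2.6),

$$R_1u_2=Z_1^T\big(\overline Wp-\nabla_xl(x_1,\lambda_*)\big)+Z_1^T(B_1-\overline W)\Delta+O(|r|^3).\tag{4.11}$$

Write $Q=C[\bar u_1,\bar u_1]$. From (2.1) and $c(x_1)=O(|r|^3)$,

$$p=(u_1,-Q)+O(|r|^3),\qquad x_1=(u_1,-\tfrac12Q)+O(|r|^3).\tag{4.12}$$

The first term of (4.11) is therefore $O(r^2)$, and (4.6) follows.

Now multiply (4.11) by $u_1^T$. By symmetry and the secant equation, the second term becomes

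$$p^T(B_1-\overline W)\Delta=\Delta^T(B_1-\overline W)\Delta=O(|r|^{7/2}).$$

By Taylor's formula, the first term becomes

$$p^TW(p-x_1)+T[x_0+\tfrac12h_0,p,p]-\tfrac12T[x_1,x_1,p]+(\lambda_0-\lambda_*)^TC[p,p]+O(r^4).$$

By (2.5) and (4.12), this equals

$$-\tfrac12(W_{21}u_1)^TQ+T[x_0+\tfrac12(h_0-\bar u_1),\bar u_1,\bar u_1]-[Wx_0+\iota B_0h_0]_2^TQ+O(r^4).$$

Substitute (4.4), $h_0=-\sigma r\bar z+O(\varepsilon\delta|r|)$ and $B_0h_0=-\sigma rW\bar z+O(\varepsilon\delta|r|)$. After division by $r^3$ we obtain

$$\tfrac12\chi_1+\tfrac12(\sigma-1)T[\bar z,\bar z,\bar z]+T[\bar z,\bar z,(0,\eta)]-\big((1-\iota)\sigma-1\big)\chi_1-\chi_2+O(\varepsilon\delta).$$

By (3.1) this is $a\sigma-b+O(\varepsilon\delta)$. Since $|r|^{1/2}\leqslant\varepsilon^4\delta$, (4.7) follows.

By (4.6), $u_2=O(|r|^{7/4})$. Hence (2.6), (4.9) and (4.10) show that both $h_1/r$ and $s_1/r$ have the form

$$\big(z+K\omega+O(\varepsilon^{3/2}\delta),\ O(|r|)\big).\tag{4.13}$$

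The argument used for $i=0$ now gives (4.5) for $i=1$. In particular, the first $t$ columns of $B_2-W$ are $O(\varepsilon)$. Since $(B_2-W)h_1=O(r^2)$ by (2.2), formula (4.13) yields $(B_2-W)\bar z=O(\varepsilon^2\delta)$.

Finally, (2.6) and (4.13) give

$$c(x_2)=r^{q+2}\big(\gamma\eta+H\omega+O(\varepsilon^{3/2}\delta)\big).$$

Taking components along $\eta$ and $\eta^\perp$ proves (4.8). □

The main theorem joins infinitely many such pairs into one run.

**Theorem 4.2.** *Assume H1 and H2, and use Alg 1 or Alg 3 with $q\geqslant1$. Let $\varepsilon>0$ be sufficiently small. For every symmetric $B_0$ with $\|B_0-B_\varepsilon\|<\varepsilon^2$ and every $r_0$ with $0<|r_0|\leqslant\varepsilon^8$, there is a starting point $x_0$ with the following properties. The iterates converge to $x_*$ and $\sup_ke_k=O(|r_0|)$. The matrices converge to a positive definite limit and satisfy (1.6). Moreover $e_{2j+2}=O(e_{2j}^{q+2})$, but*

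$$\lim_{j\to\infty}\frac{e_{2j+1}}{e_{2j}}=\frac{\|z\|}{\sqrt{1+(b/a-1)^2\|z\|^2}}>0.\tag{4.14}$$

**Proof.** Before choosing $\varepsilon$, fix $\theta\in(0,1)$ smaller than the modulus of every nonzero eigenvalue of $J$. Let $\Pi_0$ and $\Pi_1$ be the complementary spectral projectors onto the subspaces on which $J$ is nilpotent and invertible, respectively. We use the classical Lyapunov–Perron operator

$$(\Lambda\varphi)_j=\sum_{0\leqslant i<j}J^{j-1-i}\Pi_0\varphi_i-\sum_{i\geqslant j}J^{j-1-i}\Pi_1\varphi_i.$$

Suppose that $\|\varphi_i\|\leqslant\theta^i$ for all $i$. The first sum has at most $m$ nonzero terms, and the second converges geometrically. Thus

$$(\Lambda\varphi)_j=O(\theta^j),\qquad (\Lambda\varphi)_{j+1}=J(\Lambda\varphi)_j+\varphi_j.\tag{4.15}$$

Let $\mathscr X$ be the set of sequences $(\sigma_j,\xi_j,\omega_j)_{j\geqslant0}$ whose $j$th term satisfies (4.2) with $\delta=\theta^j$. It is convex, and compact in the product topology.

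Given an element of $\mathscr X$, we proceed in stages. At stage $j$, define a point $X_j$ by (4.3) from $(r_j,B_{2j},\sigma_j,\xi_j,\omega_j)$, and perform two iterations from $(X_j,B_{2j})$. Call the resulting matrix $B_{2j+2}$ and put $r_{j+1}=r^+$. Denote the other quantities of Lemma 4.1 by $u_{1,j}$, $u_{2,j}$, $R_{1,j}$ and $\omega_j^+$.

Condition (4.1) holds at stage $0$ with $\delta=1$. If it holds at each stage $i\leqslant j$ with $\delta=\theta^i$, then for small $\varepsilon$ the lemma gives

$$0<|r_{j+1}|\leqslant\theta^2|r_j|,\qquad \|B_{2j+2}-B_\varepsilon\|\leqslant\varepsilon^2+O(\varepsilon^{3/2})\sum_{i\leqslant j}\theta^i\leqslant\varepsilon/2,$$

$$\|(B_{2j+2}-W)\bar z\|=O(\varepsilon^2\theta^j)\leqslant\varepsilon^{3/2}\theta^{j+1}.$$

So all stages are defined. It remains to make stage $j$ end at $X_{j+1}$. Put

$$F_j=R_{1,j}\big(u_{2,j}-[X_{j+1}]_1\big),\qquad \varphi_j=\omega_j^+-J\omega_j,$$

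and define a map on $\mathscr X$ by

$$\tilde\sigma_j=\sigma_j-\frac{u_{1,j}^TF_j}{a\,r_j^3},\qquad \tilde\xi_j=\xi_j-\frac{\Pi F_j}{\varepsilon|r_j|^{7/4}},\qquad \tilde\omega_j=(\Lambda\varphi)_j.$$

Since $X_{j+1}=O(|r_j|^3)$, estimates (4.6) and (4.7) remain true with $F_j$ in place of $R_1u_2$. At each stage, $\|E_1-\varepsilon\Pi\|\leqslant\varepsilon/2+O(\varepsilon^{3/2})$ and $|r_j|^{1/4}\leqslant\varepsilon^2$. Using also (4.8) and (4.15), we find

$$\tilde\sigma_j=\sigma_*+O(\varepsilon\theta^j),\qquad \|\tilde\xi_j\|\leqslant\tfrac12+O(\varepsilon^{1/2}),\qquad \tilde\omega_j=O(\varepsilon^{3/2}\theta^j).\tag{4.16}$$

For small $\varepsilon$ the map therefore sends $\mathscr X$ into itself. It is continuous, because each stage depends continuously on finitely many parameters and each series in $\Lambda$ converges uniformly. By the Schauder–Tychonoff theorem it has a fixed point.

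At the fixed point $\Pi F_j=0$, so $F_j$ is a multiple of $z$. Also $u_{1,j}^TF_j=0$, while $u_{1,j}^Tz\neq0$ by (4.4). Hence $F_j=0$. By (4.15), $\omega_{j+1}=\omega_j^+$. The end point of stage $j$ thus has the same coordinates $(u,c)$ as $X_{j+1}$. The stages form a single run of the algorithm, with $x_{2j}=X_j$.

By (4.16), $\sigma_j\to\sigma_*$, so (4.4) gives (4.14). The other assertions follow from (4.4), (4.5) and (4.8). □

**Corollary 4.3.** *Let $q\geqslant1$ and use Alg 1 or Alg 3. Suppose that $\min\{m,n-m\}$ is odd or $q$ is even. For every regular minimizer whose data lie outside a certain proper algebraic set, there is a nonempty open set of positive definite matrices $B_0$ with the following property. For each of them, some starting points arbitrarily close to $x_*$ give convergence that is two-step, but not one-step, Q-superlinear. For the other values of $n,m,q$, the same holds on a nonempty open set of data.*

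**Proof.** Combine Lemma 3.1 and Theorem 4.2. □

**Remark 1.** If $W$ is positive definite we may take $\kappa_0=0$, and the initial matrices are then as close to $W$ as desired. For $m=1$ the limit (4.14) does not depend on the number of corrections.

**Remark 2.** By (4.3) and (4.4), Lemma 2.2 applies to Alg 3 with $q=1$ when $r_0$ is small. For $M\geqslant1$ and weights as in that lemma, these sequences are therefore runs of the globalized method of [10] with zero stopping tolerance.

**Remark 3.** Consider the point of the parabola $\nu=\mu^2$ nearest to $(6,-\frac32)$, with $f$ half the squared distance and $c=\mu^2-\nu$. The solution is $(1,1)$, and the Hessian of the Lagrangian is $\operatorname{diag}(6,1)$. In the normalized coordinates,

$$G=W_{12}=2,\qquad W_{22}=5,\qquad z=1,\qquad T=0,\qquad S(\bar z)=2C[\bar z,\bar z]\neq0.$$

For Alg 3, H2 holds with $b/a=-1$. The limit (4.14) is $1/\sqrt5$ for every $q\geqslant1$.

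**Remark 4.** We have not proved genericity when $q$ is odd and $\min\{m,n-m\}$ is even. Theorem 4.2 also does not assert that its starting points have positive measure. The next section obtains positive measure on particular problems.

## 5. An open set of initial data

In this section we use Alg 3 with $q=1$. Fix $N\geqslant2$, write $x=(u,\mu,\nu)\in\mathbb R^3$, and consider

$$f=\tfrac12\big[(u+N\nu)^2+(\mu+u^2)^2+\nu^2\big]+\psi(x),\qquad c=(c_1,c_2)=(\mu+u^2,\ \nu+u\mu),\tag{5.1}$$

where $\psi$ is a homogeneous quartic polynomial. Assumption H1 holds at $0$, with $\lambda_*=0$ and $W$ positive definite. We have

$$G=1,\qquad K=(0,N),\qquad Z=(1,-2u,2u^2-\mu)^T,\qquad Y(p)=(0,-[p]_1^3).$$

**Lemma 5.1.** *There is a choice of $\psi$ such that, if $\varepsilon$ is small, $e=\|x_0\|\leqslant\varepsilon$, $\|B_0-W\|\leqslant\varepsilon$ and $h_0\neq0$, then*

$$x_1=(-N\nu_0,0,0)+O(\varepsilon e),\qquad x_2=(-Nu_0^3,\ 0,\ -N^3\nu_0^3)+O(\varepsilon e^3).\tag{5.2}$$

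**Proof.** Put $\tilde u=-N\nu_0$. Lemma 2.1 gives the first formula, together with

$$[h_0]_1=\tilde u-u_0+O(\varepsilon e),\qquad c_1(x_1)=O(e^4),\qquad c_2(x_1)=(u_0-\tilde u)^3+O(\varepsilon e^3).$$

Since $(B_1-\overline W)Z_0=0$, and $B_1-\overline W=O(\varepsilon)$ by (2.3),

$$R_1=Z_1^T\overline WZ_1+(Z_1-Z_0)^T(B_1-\overline W)(Z_1-Z_0)=Z_1^T\overline WZ_1+O(\varepsilon e^2).$$

The quantity $Z_1^T\overline WZ_1$ is a smooth function of $(x_0,B_0)$. We claim that it is $1+O(e^2)$ for every $B_0$ near $W$. Indeed, $Z_1=(1,O(e),O(e^2))^T$ and the $(u,\mu)$ entry of $W$ vanishes, so only the $(u,u)$ entry of $\overline W$ can contribute at first order. That entry is the average of $1+2\mu+2\lambda_{0,1}+O(e^2)$ along the step $h_0$. There $\mu=\mu_0+O(e^2)$, while $\lambda_{0,1}=-\mu_0+O(e^2)$ by (2.5). This proves the claim.

The term $\psi$ affects $h_0$, $\lambda_0$ and $x_1$ only at order $e^3$. Taylor's formula therefore gives

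$$R_1=1+\Theta(x_0)+\int_0^1\psi_{uu}\big(u_0+\tau(\tilde u-u_0),\mu_0,\nu_0\big)\,d\tau+O(\varepsilon e^2),$$

where the quadratic form $\Theta$ is independent of $\psi$ and $B_0$.

At $x_1$ we have $\mu_1=-u_1^2+O(e^4)$ and $\nu_1=c_2(x_1)+u_1^3+O(e^4)$. Hence

$$Z_1^Tg(x_1)=u_1+Nc_2(x_1)+4Nu_1^3+\psi_u(u_1,0,0)+O(e^4).$$

It follows that $[s_1]_1=-u_1+O(e^3)$ and $c(x_1+s_1)=(u_1^2,0)+O(e^3)$. The normal step and the correction together change $u$ by $-2u_1^3+O(e^4)$. Collecting terms,

$$u_2=-N(u_0-\tilde u)^3+\tilde u\big[\Theta(x_0)-(4N+2)\tilde u^2+(L\psi)(x_0)\big]+O(\varepsilon e^3),\tag{5.3}$$

where

$$(L\psi)(x_0)=\int_0^1\psi_{uu}\big(u_0+\tau(\tilde u-u_0),\mu_0,\nu_0\big)\,d\tau-\psi_u(1,0,0)\,\tilde u^2.$$

If $\psi=u^{i+2}\mu^j\nu^k/(i+2)$ with $i+j+k=2$, then $L\psi$ equals $u_0^i\mu_0^j\nu_0^k$ plus terms of lower degree in $u_0$. So $L$ maps the quartic forms onto the quadratic forms. Since $(u_0-\tilde u)^3-u_0^3$ is $\tilde u$ times a quadratic form, we can choose $\psi$ so that (5.3) becomes $u_2=-Nu_0^3+O(\varepsilon e^3)$.

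Finally, $c(x_2)=(0,u_1^3)+O(e^4)$ by (2.6), which gives the other two components of $x_2$. □

**Theorem 5.2.** *For this choice of $\psi$ there is $\varepsilon_0>0$ with the following property. If $B_0$ is symmetric and*

$$\|x_0\|<\varepsilon_0,\qquad u_0^2+\mu_0^2<\tfrac14N^2\nu_0^2,\qquad \|B_0-W\|<\varepsilon_0,\tag{5.4}$$

*then Alg 3 with $q=1$ converges to $0$ and satisfies (1.6), but $e_{2j+1}>e_{2j}$ for every $j$. Moreover $e_{2j+1}\geqslant\frac N2e_{2j}$ for all large $j$.*

**Proof.** Take $\varepsilon$ small and $\varepsilon_0=\varepsilon^2$. Put

$$\tau_j=\frac{(u_{2j}^2+\mu_{2j}^2)^{1/2}}{N|\nu_{2j}|}.$$

Suppose that $\tau_j<\frac12$, $e_{2j}\leqslant\varepsilon^2$ and $\|B_{2j}-W\|\leqslant\varepsilon$. Then $e_{2j}=O(|\nu_{2j}|)$ and $|u_{2j}+N\nu_{2j}|\geqslant\frac N2|\nu_{2j}|$, so $h_{2j}\ne0$. By (5.2), $h_{2j+1}$ and $\nu_{2j+2}$ are also nonzero, and

$$\tau_{j+1}\leqslant\tau_j^3+O(\varepsilon)<\tfrac12,\qquad e_{2j+2}=O(e_{2j}^3),\qquad \frac{e_{2j+1}}{e_{2j}}=\frac N{\sqrt{1+N^2\tau_j^2}}+O(\varepsilon).$$

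By (2.3) for the first update and (2.7) for the later ones, the total change in the matrices so far is $O(\varepsilon^2)$. The three hypotheses therefore persist by induction, and (2.7) gives (1.6).

The displayed ratio is at least $\sqrt2-O(\varepsilon)>1$. Since $\tau_{j+1}\leqslant\tau_j/4+O(\varepsilon)$, we have $\limsup_j\tau_j=O(\varepsilon)$. The ratio is thus eventually at least $N/2$. □

**Remark 5.** The cone in (5.4) occupies the fraction $1-2/\sqrt{N^2+4}$ of every ball centred at the solution, and this fraction tends to one as $N\to\infty$. Lemma 2.2 applies to these runs too, after reducing $\varepsilon_0$ if necessary.

## 6. The remaining algorithms

The runs in Sections 4 and 5 have positive definite matrices and satisfy

$$\sum_ke_k<\infty,\qquad \sup_k\big(\|B_k\|+\|B_k^{-1}\|\big)<\infty.\tag{6.1}$$

We now show that no such counterexamples exist for Algs 2, 4 and 5. In these algorithms $s_k$ is the SQP step, that is,

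$$Z(x_k)^T\big(B_ks_k+g(x_k)\big)=0,\qquad A(x_k)^Ts_k=-c(x_k).\tag{6.2}$$

The one-step criterion of Boggs, Tolle and Wang [2] concerns the accuracy of $B_k$ along $s_k$, whereas (1.5) supplies information only along $h_k$. The symmetry of $B_k$ lets us use the next tangential step instead.

**Theorem 6.1.** *Assume H1. Every run of Alg 2, 4 or 5 with $q\geqslant0$ that has positive definite matrices and satisfies (6.1) has $e_{k+1}=o(e_k)$.*

**Proof.** We begin with the argument of Dennis and Moré [6]. By Lemma 2.1, $y_k=\widehat Wh_k+O(e_k\|h_k\|)$. Temporarily scale the variables in (1.5) so that $\widehat W=I$. Let $D_k=B_k-I$ for DFP and $D_k=B_k^{-1}-I$ for BFGS. For large $k$ with $h_k\neq0$, and $w=h_k/\|h_k\|$,

$$D_{k+1}=(I-ww^T)D_k(I-ww^T)+O(e_k).$$

In the Frobenius norm, therefore,

$$\|D_{k+1}\|_F^2\leqslant\|D_k\|_F^2-\|D_kw\|^2+O(e_k).$$

Summing over $k$, undoing the scaling and using (2.3), we obtain

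$$(B_k-W)h_k=o(\|h_k\|),\qquad B_{k+1}-B_k\to0.\tag{6.3}$$

Now $x_{k+1}=x_k+s_k+O(e_k^2)$ and $c(x_{k+1})=O(e_k^2)$. Thus $[x_{k+1}]_2$, $[h_{k+1}]_2$ and $v_{k+1}$ are all $O(e_k^2)$. Equation (6.2) at iteration $k+1$, together with (6.3), gives $h_{k+1}=-\bar u_{k+1}+o(e_k)$. By (6.3) again,

$$(B_k-W)\bar u_{k+1}=o(e_k).$$

At iteration $k$, (6.2) gives $Gu_{k+1}=-[(B_k-W)s_k]_1+O(e_k^2)$. By symmetry,

$$u_{k+1}^TGu_{k+1}=-s_k^T(B_k-W)\bar u_{k+1}+O(e_k^3)=o(e_k^2).$$

Since $G$ is positive definite, $e_{k+1}=o(e_k)$. □

**Theorem 6.2.** *Let $q\geqslant1$, $x=(u,\nu)$ and*

$$f=\tfrac12u^2+u\nu+\nu^2+\tfrac13u^3,\qquad c=\nu+\nu^2.$$

*With $B_0=W$, Alg 6 has runs that start arbitrarily near the regular minimizer $0$, satisfy (1.6) and (6.1), and have $e_{2j+1}\geqslant e_{2j}/2$ for all $j$.*

**Proof.** Every tangential step is parallel to the $u$-axis, and we identify $h_k$ with its first component. By the secant equation, the first column of $B_k$ is $(\alpha_k,1)^T$, with $\alpha_0=1$. The range of $A_B^\dagger$ is spanned by $(-1/\alpha_k,1)^T$. As long as $h_k\neq0$, the iteration reads

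$$h_k=-\frac1{\alpha_k}\Big(u_k+u_k^2+\frac{\nu_k^2}{1+2\nu_k}\Big),\qquad u_{k+1}=u_k+h_k+\frac{\nu_k-\nu_{k+1}}{\alpha_k},\qquad \alpha_{k+1}=1+2u_k+h_k.$$

Here $\nu_{k+1}=2^q\nu_k^{q+2}(1+O(\nu_k))$ depends only on $\nu_k$.

Fix a small $\varepsilon$ and $0<\nu_0\leqslant\varepsilon^2$, and put $\xi_j=u_{2j}/\nu_{2j}$. Suppose that $\xi_j\in[\frac12,\frac32]$ and $|\alpha_{2j}-1|\leqslant\varepsilon$. Then the next two tangential steps are nonzero, and

$$u_{2j+1}=\nu_{2j}(1+O(\varepsilon)),\qquad \alpha_{2j+1}=1+\nu_{2j}(\xi_j+O(\varepsilon)),$$

$$u_{2j+2}=\frac{u_{2j+1}(\alpha_{2j+1}-1-u_{2j+1})}{\alpha_{2j+1}}+O(\nu_{2j}^3)=\nu_{2j}^2(\xi_j-1+O(\varepsilon)).$$

Also $|\alpha_{2j+2}-1|=O(\nu_{2j})\leqslant\varepsilon$. Since $0<\nu_{2j+2}=O(\nu_{2j}^9)$, the value $\xi_j=\frac12$ gives $\xi_{j+1}<\frac12$, and $\xi_j=\frac32$ gives $\xi_{j+1}>\frac32$.

By continuity there are nested compact intervals of values $u_0$ such that $\xi_j$ maps the $j$th interval onto $[\frac12,\frac32]$. At a common point of these intervals,

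$$\frac{e_{2j+1}}{e_{2j}}\geqslant\frac{1-O(\varepsilon)}{\sqrt{1+9/4}}>\frac12\qquad\text{for all }j.$$

The sum of the errors is $O(\nu_0)$, so (2.3) and (2.7) give (1.6) and (6.1). □

Thus, for every $q\geqslant1$ and under H1, (1.6) and (6.1), the two-step rate in [10, Theorem 5.3] can be replaced by a one-step rate for the BFGS and DFP versions of Algs 2, 4 and 5, and for no other member of the family.
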